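# Near-Linear Time Methods for Approximating Node Weighted Steiner Trees within (1+ε) ln k

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha and Khuller approximate node weighted Steiner trees within a factor of $(1.35+\varepsilon)\ln k$, where $k$ is the number of terminals. Their running time is a polynomial whose degree grows with $1/\varepsilon$. Even for a factor of $O(\log n)$, the fastest known algorithms take $\tilde O(km)$ time on a graph with $n$ vertices and $m$ edges.

We improve the factor and the time together. For every fixed $\varepsilon>0$ and all $k\ge3$, we obtain a factor of $(1+\varepsilon)\ln k$ in deterministic time $O(m+n\log n)$, counting arithmetic on weights at unit cost. This is the time bound of Dijkstra's algorithm, and the leading constant 1 is best possible unless P = NP. A second algorithm achieves $\ln\min\{k,\Delta\}+3+\varepsilon$ in time $O(m\log^3n)$, where $\Delta$ is the maximum degree. A variant achieves $\max\{1,\ln k-c\}$ in time $O(m\log^4n)$, for any constant $c$.

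For fixed $\varepsilon$ we also obtain the factor $(1+\varepsilon)\ln\min\{k,\Delta\}+O(1)$ in two other settings. For network design problems given by 0-1 proper functions, we need near-linear time and $O(k)$ evaluations of the function. For Steiner trees, a randomized parallel algorithm attains this factor in expectation, with near-linear work and polylogarithmic depth.

## 1. Introduction

The node weighted Steiner tree problem contains both the classical Steiner tree problem and set cover. We are given an undirected graph $G=(V,E)$, nonnegative vertex weights $w$, and a set $S$ of $k$ terminals. We seek a tree that contains $S$ and has minimum total vertex weight. By the reduction from set cover, a polynomial time factor of $(1-\varepsilon)\ln k$ would imply P = NP [10, 8].

Klein and Ravi [15] obtained a factor of $2\ln k$ by greedily contracting spiders, which are trees with at most one vertex of degree above two. Guha and Khuller [13] contracted more elaborate trees. They reached $1.5\ln k$ with weighted matchings, and $(1.35+\varepsilon)\ln k$ by also enumerating about $1/\varepsilon$ triples of terminals. To our knowledge this is still the best published factor. They also gave a simpler algorithm with factor $1.6103\ln k$, which extends to 0-1 proper functions.

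The fastest known algorithms with a logarithmic factor are due to Bateni, Hajiaghayi and Liaghat [3] and to Koutsoutis, Lerner, Levin and Yu [16]. Both take $\tilde O(km)$ time (see [16, Section 1.1]), where $\tilde O$ hides powers of $\log n$. With many terminals this is quadratic even on sparse graphs.

Our first algorithm computes distances only once. From them it builds at most $3m$ "links" between terminals, which it scans in the manner of Kruskal's algorithm. A decomposition lemma shows that replacing the legs of spiders by these fixed links loses only an additive term in the factor. Write $D=\min\{k,\Delta\}$. For $0<\varepsilon\le1$, the algorithm has factor $(1+\varepsilon)\ln D+20/\varepsilon$ and runs in time $O((m+n\log n)/\varepsilon)$. Solving instances with boundedly many terminals exactly then gives $(1+\varepsilon)\ln k$. Section 3 describes this algorithm, and then a second one that spends a few more logarithmic factors in time to sharpen the guarantee.

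The table compares the results, for fixed $\varepsilon$ and $c$ and for $k\ge3$.

| Source | Factor | Time |
|---|---|---|
| [13] | $(1.35+\varepsilon)\ln k$ | $n^{O(1/\varepsilon)}$ |
| [3, 16] | $O(\log n)$ | $\tilde O(km)$ |
| Theorem 3.4 | $(1+\varepsilon)\ln k$ | $O(m+n\log n)$ |
| Theorem 3.6 | $\ln D+3+\varepsilon$ | $O(m\log n\log^2D)$ |
| Theorem 3.7 | $\max\{1,\ln k-c\}$ | $O(m\log^4n)$ |

Section 4 treats 0-1 proper functions, which include node weighted Steiner forests. Section 5 gives the parallel algorithm.

Several ingredients come from earlier work. Our plain links are those of Mehlhorn [17] for edge weights. The tree on the terminals in Lemma 3.1 is a witness tree in the sense of Byrka, Grandoni, Rothvoß and Sanità [5]. Koutsoutis et al. [16] also buy heavily shared vertices first, so that an edge weighted argument can finish. The lazy recounting in Algorithm I is borrowed from fast set cover algorithms [6, 4]. Algorithm II combines Zelikovsky's relative greedy method [20] with the decreasing thresholds of Badanidiyuru and Vondrák [1].

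## 2. Preliminaries

We assume that $G$ is simple and connected, $n\ge3$, $k\ge2$ and $0<\varepsilon\le1$. Comparisons and arithmetic on weights take unit time. Every solution contains the terminals, so we may give them weight zero.

A Steiner tree is *minimal* if all its leaves are terminals. Its degrees are then at most $D$. We let $OPT$ be a minimal Steiner tree of least weight. For a tree or forest $T$, the symbol $\sum_{v\in T}$ denotes a sum over the **nonterminals** of $T$. We write $H(j)=1+\frac12+\dots+\frac1j$, with $H(0)=0$.

Run Dijkstra's algorithm from all terminals at once, in time $O(m+n\log n)$ [11]. For each vertex $v$ this gives a lightest path $P(v)$ from $v$ to $S$. Let $b(v)$ be the terminal where it ends, and let $d(v)$ be its weight, including $w(v)$. For a terminal $s$ we take $b(s)=s$. For a nonterminal $v$, let $p(v)$ be the next vertex on $P(v)$. Then $p(v)$ minimizes $d$ among the neighbors of $v$, and
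$$b(v)=b(p(v)),\qquad d(v)=w(v)+d(p(v)).$$

**Definition 1:** Each edge $uv$ gives a *plain link* between $b(u)$ and $b(v)$, of length $d(u)+d(v)$.

**Definition 2:** The *hub* of a nonterminal $v$ is the terminal $b(p(v))$. Each neighbor $u$ of $v$ gives a *$v$-link* between the hub and $b(u)$, of length $d(p(v))+d(u)$.

Thus a $v$-link is the plain link of $uv$ at a discount of $w(v)$. Its length is at most $2d(u)$. Links may be loops or parallel to one another.

**Definition 3:** A partition $\Pi$ of $S$ is *$t$-closed* if no plain link of length at most $t$ joins two different parts. The *rank* $r(v,t,\Pi)$ is the number of parts, other than the part containing the hub of $v$, that contain an end of a $v$-link of length at most $t$.

Merging along these $v$-links lowers the number of parts by exactly the rank. The rank cannot increase when $\Pi$ is made coarser.

**Lemma 2.1:** *Let $L$ be a set of links, and let $X$ contain every $v$ for which $L$ has a $v$-link. In $O(m)$ time we can find a subgraph that connects the ends of every link in $L$, and whose weight is at most $w(X)$ plus the total length of $L$.*

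*Proof:* Use the vertices of $P(u)\cup P(v)$ for the plain link of $uv$. Use those of $P(p(v))\cup\{v\}\cup P(u)$ for the $v$-link given by $u$. To mark a path $P(x)$, follow it until it meets a path already marked. □

Let $\beta$ be the least $t$ such that the plain links of length at most $t$ connect $S$. A minimum spanning tree computation finds $\beta$ in time $O(m+n\log n)$ [11].

**Lemma 2.2:** $\beta\le w(OPT)\le k\beta$.

*Proof:* Deleting an edge $uv$ of $OPT$ leaves a terminal on each side. Hence $d(u)+d(v)\le w(OPT)$. The plain links of these edges connect $S$, which gives the first inequality. The second follows from Lemma 2.1. □

If $\beta=0$, Lemma 2.1 gives a tree of weight zero. We therefore assume $\beta>0$.

The next lemma is the dynamic program of Erickson, Monma and Veinott [9], implemented with Fibonacci heaps. That program handles directed graphs, so we direct each edge both ways and give each arc the weight of its head.

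**Lemma 2.3:** *An optimal node weighted Steiner tree on $q$ terminals can be found in time $O(3^qn+2^q(m+n\log n))$.*

We also need two elementary facts. Suppose $t_i=(1+\delta)^it_0$ with $t_0,\delta>0$, and let $g\ge0$ be nonincreasing. Then
$$\delta\sum_{i\ge0}t_i\,g(t_i)\le(1+\delta)\int_0^\infty g(t)\,dt, \tag{1}$$
because $g\ge g(t_i)$ on the interval $(t_i/(1+\delta),\,t_i]$. Also, for $c\ge0$ and an integer $a\ge0$,
$$\int_0^\infty\min\{a,\lfloor c/t\rfloor\}\,dt=\sum_{j=1}^a\frac cj=c\,H(a). \tag{2}$$

## 3. Algorithm for Node Weighted Steiner Trees

We begin with the decomposition lemma. It bounds the size of any $t$-closed partition in terms of the ranks of the branching vertices of a Steiner tree.

**Lemma 3.1:** *Let $T$ be a minimal Steiner tree, and put $a(v)=\deg_T(v)-2$ for its nonterminals. There are a nonincreasing function $N\ge0$ and functions $c_v$ with $0\le c_v\le a(v)$ such that*
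$$\int_0^\infty N(t)\,dt=2w(T),\qquad\int_0^\infty c_v(t)\,dt=a(v)\,w(v),$$
*and such that for every $t\ge0$ and every $t$-closed partition $\Pi$,*
$$|\Pi|-1\le N(t)+\sum_{v\in T}\min\{c_v(t),\,r(v,t,\Pi)\}.$$

*Proof:* Root $T$ at a terminal. Let $h(x)$ be the least weight of a downward path in $T$ from $x$ to a terminal, so that $d(x)\le h(x)$. Each nonterminal $v$ chooses a child $v^*$ that minimizes $h$. Then $h(v)=w(v)+h(v^*)$. Following the choices from $x$ gives a path $Q(x)$ of weight $h(x)$, which ends at a terminal $s(x)$.

Call a vertex a *head* if it is neither the root nor a chosen child. The paths $Q(u)$ of the heads partition the non-root vertices. So the values $h(u)$ of the heads add up to $w(T)$. A nonterminal $v$ is the parent of exactly $a(v)$ heads.

To a head $u$ with parent $v$ we assign the *pair* $\{s(u),s(v)\}$. The pairs are the edges that remain when the paths of the heads are contracted in $T$. Hence they form a spanning tree on $S$. Given $t$, call the pair

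- *long* if $t<2h(u)$;
- *medium* if $2h(u)\le t<2h(u)+w(v)$;
- *short* if $2h(u)+w(v)\le t$.

Let $N(t)$ count the long pairs, and let $c_v(t)$ count the medium pairs with parent $v$. These functions have the stated properties and integrals.

Write $x\sim y$ when $x$ and $y$ lie in one part of $\Pi$. Every edge of $Q(x)$ has a plain link of length at most $2h(x)$. Since $\Pi$ is $t$-closed,
$$2h(x)\le t\quad\text{implies}\quad b(x)\sim s(x). \tag{3}$$

Consider a short pair. The edge $uv$ and all edges of $Q(v)$ have plain links of length at most $h(v)+h(u)\le w(v)+2h(u)\le t$. Together with (3), this gives $s(v)\sim b(v)\sim b(u)\sim s(u)$. So a short pair lies inside one part.

Consider a medium pair. Here $w(v)>0$, so $v$ is a nonterminal, and $2h(v^*)\le2h(u)\le t$. By (3) we have $s(u)\sim b(u)$ and $s(v)=s(v^*)\sim b(v^*)$. The $v$-links given by $u$ and $v^*$ have lengths at most $2d(u)\le t$ and $2d(v^*)\le t$. Hence all medium pairs with parent $v$ have their ends in the same $r(v,t,\Pi)+1$ parts.

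Now merge the parts along all the pairs, which leaves one part. Short pairs cause no merges, and long pairs cause at most $N(t)$. The medium pairs with parent $v$ cause at most $\min\{c_v(t),r(v,t,\Pi)\}$. □

The algorithm keeps a partition $\Pi$ of $S$, initially into singletons. It also keeps a list $L_v$ for each nonterminal $v$, initially empty. Set
$$\delta=\varepsilon/4,\qquad t_i=(1+\delta)^i\,\beta/k,\qquad\theta_i(v)=\delta\,w(v)/t_i.$$
To *clean* $L_v$ is to discard its links that lie inside the part of the hub, and to keep just one link to each other part that the list reaches.

**Node Steiner Tree Algorithm: I**

Perform the following steps in rounds $i=0,1,\dots$ until $\Pi$ has one part. Then apply Lemma 2.1 to what was bought, and output a spanning tree of the result.

**Step 1.** Release, one at a time, all unreleased links of length at most $t_i$. If a plain link joins two different parts, buy it and merge them. Append each released $v$-link to $L_v$.

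**Step 2.** Consider each nonterminal $v$ in turn. If $|L_v|\le(1+\delta)\theta_i(v)$, skip it. Otherwise clean $L_v$. If $|L_v|>\theta_i(v)$ after the cleaning, buy $v$ and the links in $L_v$, merge along them, and empty $L_v$.

**Lemma 3.2:** *Algorithm I runs in time $O((m+n\log n)/\varepsilon)$.*

*Proof:* The algorithm stops by the first round with $t_i\ge\beta$, so there are $O(\delta^{-1}\log k)$ rounds. Inspecting every list length in every round takes $O(\delta^{-1}n\log k)$ time.

Within the same time we locate every value $d(x)$ among the thresholds. A link has length $d(x)+d(y)$ for some $d(x)\ge d(y)$, and this length lies in $[d(x),2d(x)]$. So $O(1/\delta)$ further comparisons determine the round, if any, in which it is released.

Each terminal stores the name of its part, and a merge renames the smaller part. All merges together take $O(k\log k)$ time, and cleaning a list takes time proportional to its length. A cleaned list is either emptied or shrinks by a factor of at least $1+\delta$. We can therefore charge $O(1/\delta)$ to each link that leaves the list. A link enters a list only once. □

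**Theorem 3.3:** *For every minimal Steiner tree $T$, the tree found by Algorithm I has weight at most*
$$(1+\varepsilon)\sum_{v\in T}w(v)\,H(\deg_T(v)-2)+\frac{18}{\varepsilon}\,w(T).$$
*In particular, its approximation factor is at most $(1+\varepsilon)\ln D+20/\varepsilon$.*

*Proof:* Let $\kappa_i$ be the number of parts after round $i$, with $\kappa_{-1}=k$. Every link bought in round $i$ merges two parts and has length at most $t_i$. Whenever $v$ is bought, more than $\theta_i(v)$ links are bought with it, so a charge of $t_i/\delta$ per link pays for $v$. By Lemma 2.1, the output weighs at most $(1+1/\delta)M$, where
$$M=\sum_{i\ge0}t_i(\kappa_{i-1}-\kappa_i)=t_0(k-1)+\delta\sum_{i\ge0}t_i(\kappa_i-1). \tag{4}$$

At all times, a part other than that of the hub which is reached by a released $v$-link is also reached by a link in $L_v$. Releasing, cleaning, buying and merging all preserve this property. So at the end of round $i$ the partition is $t_i$-closed, and
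$$r(v,t_i,\Pi)\le|L_v|\le(1+\delta)\,\theta_i(v)$$
for every nonterminal $v$. Lemma 3.1 gives
$$\kappa_i-1\le N(t_i)+\sum_{v\in T}\min\left\{a(v),\left\lfloor\frac{\delta(1+\delta)w(v)}{t_i}\right\rfloor\right\}.$$

The right side is a nonincreasing function of $t_i$. Also $t_0(k-1)\le\beta\le w(T)$. By (1), (2) and (4),
$$M\le w(T)+2(1+\delta)\,w(T)+\delta(1+\delta)^2\sum_{v\in T}w(v)H(a(v)).$$

Multiply by $(1+\delta)/\delta$. Since $\delta=\varepsilon/4\le1/4$, we have $(1+\delta)^3\le1+\varepsilon$ and $(1+\delta)(3+2\delta)/\delta\le18/\varepsilon$. This proves the first claim. For the second, take $T=OPT$ and use $H(D-2)\le1+\ln D$. □

**Theorem 3.4:** *For every fixed $\varepsilon>0$, node weighted Steiner trees on $k\ge3$ terminals can be approximated within $(1+\varepsilon)\ln k$ in deterministic time $O(m+n\log n)$.*

*Proof:* If $\ln k\ge80/\varepsilon^2$, run Algorithm I with parameter $\varepsilon/2$. Its factor is at most $(1+\varepsilon/2)\ln k+40/\varepsilon\le(1+\varepsilon)\ln k$. Otherwise $k$ is bounded by a constant, and Lemma 2.3 gives an optimal tree in the stated time. □

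The exact case makes the hidden constant in Theorem 3.4 doubly exponential in $1/\varepsilon^2$. It serves only to absorb the additive term of Theorem 3.3. The time of Algorithm I itself is linear in $1/\varepsilon$.

### Further Improvements

Algorithm I pays for a link as soon as it uses it. We can do better by fixing only the vertices, and choosing the links at the end.

Given a set $X$ of nonterminals, call a link *available* if it is plain or is a $v$-link with $v\in X$. Let $F(X)$ be the least length of a spanning tree of $S$ made of available links. Let $\Pi_t(X)$ be the partition into the components of the available links of length at most $t$. This partition is $t$-closed, and Kruskal's algorithm shows that
$$F(X)=\int_0^\infty(|\Pi_t(X)|-1)\,dt.$$

**Definition 4:** The *gain* of a nonterminal $v$ is
$$g_X(v)=F(X)-F(X\cup\{v\})=\int_0^\infty r(v,t,\Pi_t(X))\,dt.$$

Gains never increase as $X$ grows. Moreover $g_X(v)\le D\,w(v)$. Indeed, a spanning tree has at most $D$ of the $v$-links, and replacing one by its plain link costs $w(v)$. Integrating the inequality of Lemma 3.1 gives
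$$F(X)\le2w(T)+\sum_{v\in T}\min\{a(v)w(v),\,g_X(v)\}. \tag{5}$$

**Node Steiner Tree Algorithm: II**

For a parameter $\delta>0$, let $J=\lceil\ln D/\ln(1+\delta)\rceil$ and $\lambda_j=(1+\delta)^{J-j}$. Start with $X=\emptyset$.

**Step 1.** For $j=1,\dots,J$, make one pass over the nonterminals. Add $v$ to $X$ if its current gain exceeds $\lambda_jw(v)$.

**Step 2.** Apply Lemma 2.1 to a minimum spanning tree of the available links.

We store the current minimum spanning tree as a dynamic tree [19]. This supports edge insertions, edge deletions and path maxima in $O(\log n)$ time each. To find $g_X(v)$, insert the $v$-links one by one, each time deleting a longest link on the cycle formed. If $v$ is rejected, undo the changes. A pass thus takes $O(m\log n)$ time.

Let $F_j$ be the value of $F(X)$ after pass $j$, with $F_0=F(\emptyset)$. At that moment $g_X(v)\le\lambda_jw(v)$ for all $v$. This holds for $j=0$ too, since $\lambda_0\ge D$. By (5) with $T=OPT$,
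$$F_j\le(2+\min\{\lambda_j,D\})\,w(OPT)\qquad(0\le j\le J). \tag{6}$$

**Lemma 3.5:** *Suppose $R\ge1$ and $F_j\le(2+\min\{\lambda_j,R\})\,w(OPT)$ for $0\le j\le J$. Then the final set $X$ satisfies*
$$w(X)+F(X)\le\big(3+(1+\delta)\ln R\big)\,w(OPT).$$

*Proof:* The vertices added in pass $j$ weigh at most $(F_{j-1}-F_j)/\lambda_j$. Therefore
$$w(X)+F(X)\le F_J+\sum_{j=1}^J\frac{F_{j-1}-F_j}{\lambda_j}.$$
The $\lambda_j$ decrease to $\lambda_J=1$, so every $F_j$ has a nonnegative coefficient on the right. We may thus replace each $F_j$ by its upper bound. After dividing by $w(OPT)$, the right side becomes
$$3+\sum_{j=1}^J\frac{\min\{\lambda_{j-1},R\}-\min\{\lambda_j,R\}}{\lambda_j}\le3+(1+\delta)\int_1^R\frac{d\lambda}{\lambda}.$$
The last step uses $1/\lambda_j\le(1+\delta)/\lambda$ for $\lambda\in[\lambda_j,\lambda_{j-1}]$. □

**Theorem 3.6:** *Node weighted Steiner trees can be approximated within $\ln D+3+\varepsilon$ in deterministic time $O(\varepsilon^{-1}m\log n\log^2D)$.*

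*Proof:* Take $\delta=\varepsilon/\ln D$, so that $J=O(\varepsilon^{-1}\log^2D)$. By (6), Lemma 3.5 applies with $R=D$. □

We can go below $\ln k$ by leaving the last few components to the exact algorithm.

**Theorem 3.7:** *For every integer $q$ with $1\le q\le k$, node weighted Steiner trees can be approximated within $\ln(k/q)+6$ in deterministic time*
$$O\big(m\log^4n+3^qn+2^q(m+n\log n)\big).$$
*In particular, for every constant $c$, the factor $\max\{1,\ln k-c\}$ can be achieved in time $O(m\log^4n)$.*

*Proof:* By Lemma 2.2, one of $O(\log k)$ guesses $B=2^i\beta$ satisfies $w(OPT)<B\le2w(OPT)$. For each guess, add dummy links of length $3B/q$ from one terminal to all the others, and make them always available. Run Step 1 of Algorithm II with $\delta=1/(5\ln(6k))$. Delete the dummy links from the final spanning tree, and apply Lemma 2.1 to the remaining forest. Over all guesses this takes $O(m\log^4n)$ time.

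The partitions remain $t$-closed and the facts about gains are unchanged, so (6) still holds. For the correct guess, the dummy links also give $F_j\le(6k/q)\,w(OPT)$. Hence Lemma 3.5 applies with $R=6k/q$. The subgraph found has weight at most
$$\big(3+\ln(6k/q)+\tfrac15\big)\,w(OPT)\le\big(\ln(k/q)+5\big)\,w(OPT).$$
Furthermore $F_J\le3w(OPT)<3B$. So fewer than $q$ dummy links were deleted, and the forest has at most $q$ trees.

Among the guesses whose forest has at most $q$ trees, take the one with the lightest subgraph. Choose one terminal from each of its trees and connect these by Lemma 2.3. This adds at most $w(OPT)$.

For the last claim, take $q=\lceil e^{c+6}\rceil$, and solve the instance exactly if $k<q$. □

For fixed $0<\eta\le1$, the choice $q=\lceil\eta\log_3k\rceil$ gives a factor of $\ln k-\ln\ln k+O(1)$ in time $O(m^{1+\eta})$.

## 4. 0-1 Proper Functions

A function $f:2^V\to\{0,1\}$ is *proper* [12] if $f(V)=0$, $f(A)=f(V\setminus A)$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. We seek a subgraph of least vertex weight that has an edge leaving every set $A$ with $f(A)=1$. Equivalently, all its components have $f=0$, where each unused vertex counts as a component. The Steiner forest problem is the case in which $f(A)=1$ exactly when $A$ separates one of some given pairs.

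The terminals are now the $k$ vertices $s$ with $f(\{s\})=1$. They again have weight zero. For disjoint sets $A$ and $B$,
$$f(B)=0\quad\text{implies}\quad f(A\cup B)=f(A). \tag{7}$$
One inequality is an axiom. The other is $f(A)=f(V\setminus A)\le\max\{f(B),f(V\setminus(A\cup B))\}=f(A\cup B)$. So $f(A)$ depends only on the terminals in $A$. It also follows that some optimal solution $OPT$ is a forest whose leaves are terminals, and its degrees are at most $D$.

One Dijkstra computation no longer suffices, because some components become satisfied before others. We instead grow and prune moats as Goemans and Williamson do [12]. The growth proceeds in geometric steps, as in the edge weighted algorithm of [7]. Between steps we buy vertices that touch many moats.

Let $\mu$ be the least number such that the vertices of weight at most $\mu$ induce a feasible subgraph. Then $\mu\le w(OPT)\le n\mu$, and we may assume $\mu>0$. Set
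$$\delta=\varepsilon/7,\qquad t_i=(1+\delta)^i\mu/k,\qquad\rho_i=\delta^2t_i.$$

We keep a vertex set $U$, initially $S$, and a spanning forest $Z$ of $G[U]$. Both only grow. The components of $G[U]$ are called *moats*, and a moat $M$ is *active* if $f(M)=1$.

**Algorithm**

Perform Steps 1 and 2 in rounds $i=0,1,\dots$ while there is an active moat. Then perform Step 3.

**Step 1.** View each moat as a single node of weight zero. For each node $x$, let $d_i(x)$ be the least weight of a path from an active moat to $x$, not counting $x$ itself. Let $W_i$ consist of the nodes with $d_i(x)\le\rho_i$ and $w(x)\le\rho_i$. This set is closed under taking predecessors in the shortest path forest. So that forest splits $W_i$ into trees, called *cells*, one rooted at each active moat. Add the vertices of the cells to $U$ and their edges to $Z$. Extend $Z$ to a spanning forest of $G[U]$.

**Step 2.** Consider each $v\notin U$ in turn. Let $\nu(v)$ be the number of current moats that contain a neighbor of $v$ lying in $W_i$. If $w(v)<t_i(\nu(v)-1)$, add $v$ to $U$ and extend $Z$.

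**Step 3.** Each edge of $Z$ splits its tree into two sides. By (7), both sides have the same value of $f$. Let $Z'$ consist of the edges for which this value is 1. Output $Z'$ and the ends of its edges.

### 4.1. Proof of Approximation Factor

**Theorem 4.1:** *For every 0-1 proper function $f$, the algorithm finds a feasible solution of weight at most*
$$\big((1+\varepsilon)\ln D+O(1/\varepsilon^2)\big)\,w(OPT).$$
*For fixed $\varepsilon$ it takes time $O((m+n\log n)\log n)$, apart from the time for $O(k)$ evaluations of $f$. For Steiner forest with $\ell$ pairs, the total time is $O((m+\ell+n\log n)\log n)$.*

Let $n_i$ be the number of active moats at the start of round $i$. The theorem rests on two lemmas, whose proofs we postpone.

**Lemma 4.2:** *The output is feasible. The output vertices that joined $U$ in round $i$ weigh at most $4\rho_in_i+t_i(n_i-n_{i+1})$.*

**Lemma 4.3:** *There are numbers $0\le y_i(v)\le w(v)$, with $\sum_iy_i(v)\le(2+1/\delta)w(v)$, such that in every round*
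$$n_{i+1}\le\sum_{v\in OPT}\left(\frac{y_i(v)}{\rho_i}+\min\left\{D-1,\left\lfloor\frac{w(v)}{t_i}\right\rfloor\right\}\right).$$

*Proof:* (Of Theorem 4.1) Lemma 4.3 gives $n_{i+1}\le2w(OPT)/\rho_i$. So the algorithm stops once $\rho_i>2n\mu$. For fixed $\varepsilon$ this happens within $O(\log n)$ rounds.

Put $Y=\delta\sum_it_in_{i+1}$. By Lemma 4.3, (1) and (2),
$$Y\le\left(\frac2\delta+\frac1{\delta^2}+(1+\delta)H(D-1)\right)w(OPT).$$
Summing Lemma 4.2 over the rounds bounds the weight of the output by
$$(1+4\delta^2)\,t_0n_0+\big(1+4\delta(1+\delta)\big)Y\le(1+2\delta)^2(\mu+Y).$$
The factor follows, since $(1+2\delta)^2(1+\delta)\le1+\varepsilon$.

A round consists of one run of Dijkstra's algorithm and $O(1)$ scans of the edges, with moats named as in Lemma 3.2. We find $\mu$ by inserting the vertices in order of weight. The function $f$ is evaluated on three families of sets: the components that arise while finding $\mu$, the moats, and the vertex sets below the edges of $Z$ once its trees are rooted. Each family is laminar, so it yields $O(k)$ distinct sets of terminals.

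For Steiner forest, find $\mu$ by binary search, and find the active moats by scanning the pairs once per round. In Step 3, number the vertices of $Z$ in preorder. Then compute for each subtree the least and greatest number of a partner of its terminals. These show whether the subtree separates a pair. □

*Proof:* (Of Lemma 4.2) In the end every tree of $Z$ has $f=0$. A component of $Z'$ arises from such a tree by removing disjoint sides of deleted edges, and these sides have $f=0$. By (7) the component has $f=0$. Thus the output is feasible.

We claim that if a subtree $K$ of $Z$ has $f(K)=0$, then the number of edges of $Z'$ leaving $K$ is not one. Suppose there were exactly one such edge. Its side containing $K$ would be the disjoint union of $K$ and sides of deleted edges. That side would have $f=0$, and the edge would have been deleted.

Fix a round $i$. In the final forest $Z$, contract each cell of this round. Also contract each moat present at the start of the round that lies in no cell. Every resulting node other than a cell has $f=0$, so its degree in $Z'$ is zero or at least two. The non-isolated nodes of a forest have average degree below two. Hence the degrees of the $n_i$ cells add up to at most $2n_i$.

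Now take an output vertex $x$ that joined $U$ in Step 1 of round $i$. By the claim, $x$ has an edge of $Z'$ that does not lead to its parent in the cell. This edge leaves the cell or leads to a child. A child is a nonterminal or an inactive moat, so in the second case we repeat the argument there. Thus $x$ lies on the path from the root of its cell to a node at which an edge of $Z'$ leaves the cell. There are at most $2n_i$ such paths, and each weighs at most $2\rho_i$. This gives the term $4\rho_in_i$.

After Step 1, at most $n_i$ moats meet $W_i$. At the end of the round at least $n_{i+1}$ do, because every active moat contains a moat that was active at the start. Buying $v$ in Step 2 lowers this count by at least $\nu(v)-1>w(v)/t_i$. This gives the term $t_i(n_i-n_{i+1})$. □

*Proof:* (Of Lemma 4.3) If $v\notin U$ at the start of round $i$, let $y_i(v)$ be the length of the interval
$$I_i(v)=[\,d_i(v),\,d_i(v)+w(v))\cap[0,\rho_i).$$
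Otherwise let $I_i(v)$ be empty and $y_i(v)=0$.

The rounds with $\rho_i<w(v)$ contribute at most $(1+1/\delta)w(v)$ to $\sum_iy_i(v)$, by a geometric sum. If $\rho_i\ge w(v)$ and $y_i(v)>0$, then $v$ joins $U$ in round $i$. This happens at most once and contributes at most $w(v)$. So $\sum_iy_i(v)\le(2+1/\delta)w(v)$.

Fix $\sigma\in[0,\rho_i)$. Let $B$ be the set of vertices whose node $x$ in Step 1 satisfies $d_i(x)+w(x)\le\sigma$. Then $B$ lies in $W_i$ and contains all moats that were active at the start of the round.

Let $M$ be a moat that is active at the end of the round. The set $M\setminus B$ is a disjoint union of nonterminals and moats that were inactive at the start. By (7), $f(M\cap B)=1$. So $OPT$ has an edge $uv$ with $u\in M\cap B$ and $v\notin M\cap B$. If $v$ were in $B$, it would be in $U$ and hence in $M$. Therefore $v\notin B$. As $v$ has a neighbor in $B$, its node has positive weight. So $v$ is a nonterminal that was outside $U$ at the start of the round, and $\sigma\in I_i(v)$. Charge $M$ to $v$.

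If $v\in U$ at the end of the round, only its own moat can be charged to it. Otherwise at most $\min\{\deg_{OPT}(v),\nu(v)\}$ moats are charged to it. In this case $\nu(v)\le1+w(v)/t_i$ at the end of the round, because Step 2 rejected $v$ and merges cannot increase $\nu(v)$. Hence
$$n_{i+1}\le\big|\{v\in OPT:\sigma\in I_i(v)\}\big|+\sum_{v\in OPT}\min\{D-1,\lfloor w(v)/t_i\rfloor\}.$$
Averaging over $\sigma\in[0,\rho_i)$ proves the lemma. □

## 5. Application to Parallel Computation

We return to Steiner trees. Algorithm I has few rounds, but Dijkstra's algorithm and Step 2 are sequential.

We replace the former by a theorem of Rozhoň, Grunau, Haeupler, Zuzic and Li [18, Theorem 1.1]. In an undirected graph with polynomially bounded positive integer edge lengths, a 2-approximate single source shortest path tree can be computed with $\tilde O(m)$ work and polylogarithmic depth. We replace the latter by a random prefix rule, adapted from the adaptive sequencing of Balkanski, Rubinstein and Singer [2]. Sorting, spanning forests and subtree sums are available within the same work and depth [14].

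**Theorem 5.1:** *For every fixed $\varepsilon$, a randomized PRAM algorithm with $\tilde O(m)$ work and polylogarithmic depth finds a Steiner tree of expected weight at most $\big((1+\varepsilon)\ln D+O(1/\varepsilon)\big)\,w(OPT)$.*

*Proof:* Let $\delta=\varepsilon/6$, and find the value $\mu$ of Section 4 by binary search. If $\mu=0$ we are done. Otherwise delete the vertices heavier than $n\mu$ and keep the component containing $S$. Round each nonterminal weight up to a positive multiple of $\delta\mu/n$. This raises the optimum by a factor of at most $1+\delta$. After scaling, the nonterminal weights are polynomially bounded positive integers. Let $T$ be a minimal optimal tree for these weights.

Merge $S$ into one source and give each edge $uv$ the length $w(u)+w(v)$. The length of a path to the source lies between its weight and twice its weight. So a 2-approximate tree gives paths $P(v)$ whose weights $d(v)$ are at most four times the minimum. Let $p(v)$ be a neighbor of $v$ that minimizes $d$, and define the links by Definitions 1 and 2.

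The construction of Lemma 2.1 is unchanged, and subtree sums mark the paths. The proofs of Lemma 3.1 and of $\beta\le w(OPT)$ use only three facts:

- $b(s)=s$ for every terminal $s$;
- $p(v)$ minimizes $d$ among the neighbors of $v$;
- $d(x)$ is at most the weight of any path from $x$ to $S$.

All three now hold for the weights $4w$. Hence $\beta\le4w(T)$, and the inequality of Lemma 3.1 holds with $\int N=8w(T)$ and $c_v\le a(v)$.

Find $\beta$ by binary search, and define $t_i$ and $\theta_i$ as in Section 3, using the present $\delta$. Step 1 of a round is a spanning forest computation. Call $v$ *eligible* if $r(v,t_i,\Pi)>\theta_i(v)$. In place of Step 2, repeat the following while the set $A$ of eligible vertices is nonempty.

**(a)** Order $A$ uniformly at random as $v_1,v_2,\dots$. Let $\Pi_j$ arise from $\Pi$ by merging along the released links of $v_1,\dots,v_j$. Let $A_j$ be the set of vertices eligible for $\Pi_j$.

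**(b)** Find the first index $j^*$ with $w(A_{j^*})\le w(A)/(1+\delta)$.

**(c)** Buy $v_1,\dots,v_{j^*}$ and a spanning forest of their released links, with the parts of $\Pi$ contracted. Replace $\Pi$ by $\Pi_{j^*}$.

The sets $A_j$ decrease from $A$ to $\emptyset$, and $A_j$ avoids $v_1,\dots,v_j$. So binary search finds $j^*$. Each test needs one connectivity computation and one sort of the links. Every repetition divides $w(A)$ by at least $1+\delta$, so a round has $O(\log n)$ repetitions. This proves the bounds on work and depth.

The event $j<j^*$ is determined by $v_1,\dots,v_j$. Condition on a prefix for which it holds. The expected weight of $v_{j+1}$ is at most $w(A)/(|A|-j)$. The expected number of merges it causes is at least
$$\frac{\delta}{t_i}\cdot\frac{w(A_j)}{|A|-j}\ \ge\ \frac{\delta}{(1+\delta)t_i}\cdot\frac{w(A)}{|A|-j}.$$
Sum over $j$ and over the repetitions. The expected weight of the vertices bought in round $i$ is then at most $(1+1/\delta)t_i$ times the expected number of merges in that round. Adding the links, the output has expected weight at most $(2+1/\delta)\,\mathbb E[M]$, with $M$ as in (4).

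No vertex is eligible at the end of a round. So in every execution, the calculation of Theorem 3.3 gives
$$M\le\big(4+8(1+\delta)+\delta(1+\delta)H(D-2)\big)\,w(T).$$
Including the loss from rounding, the expected factor is at most $(1+2\delta)(1+\delta)^2H(D-2)+O(1/\delta)$. Finally, $(1+2\delta)(1+\delta)^2\le1+\varepsilon$. □

## References

[1] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.

[2] E. Balkanski, A. Rubinstein and Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. *STOC*, 2019.

[3] M. Bateni, M. Hajiaghayi and V. Liaghat. Improved approximation algorithms for (budgeted) node-weighted Steiner problems. *ICALP*, 2013. arXiv:1304.7530.

[4] G. Blelloch, R. Peng and K. Tangwongsan. Linear-work greedy parallel approximate set cover and variants. *SPAA*, 2011.

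[5] J. Byrka, F. Grandoni, T. Rothvoß and L. Sanità. Steiner tree approximation via iterative randomized rounding. *J. ACM* 60, 2013.

[6] G. Cormode, H. Karloff and A. Wirth. Set cover algorithms for very large datasets. *CIKM*, 2010.

[7] C. Coupette, A. Montaseri and C. Lenzen. Model-agnostic approximation of constrained forest problems. arXiv:2407.14536, 2024.

[8] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[9] R. Erickson, C. Monma and A. Veinott. Send-and-split method for minimum-concave-cost network flows. *Math. Oper. Res.* 12, 1987.

[10] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

[11] M. Fredman and R. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM* 34, 1987.

[12] M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24, 1995.

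[13] S. Guha and S. Khuller. Improved methods for approximating node weighted Steiner trees and connected dominating sets. *Information and Computation* 150:57–74, 1999.

[14] J. JáJá. *An Introduction to Parallel Algorithms.* Addison-Wesley, 1992.

[15] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms* 19, 1995.

[16] J. Koutsoutis, J. Lerner, R. Levin and J. Yu. Stochastic gradient meets randomized rounding: new algorithms for node-weighted Steiner problems. arXiv:2608.06807, 2026.

[17] K. Mehlhorn. A faster approximation algorithm for the Steiner problem in graphs. *Inform. Process. Lett.* 27, 1988.

[18] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic and J. Li. Undirected (1+ε)-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms. *STOC*, 2022. arXiv:2204.05874.

[19] D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26, 1983.

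[20] A. Zelikovsky. Better approximation bounds for the network and Euclidean Steiner tree problems. Technical Report CS-96-06, University of Virginia, 1996.
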